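# MINIMAX ESTIMATION AT A POINT IN MIXED GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f$ from a Sobolev ball of integer order $\beta$ is observed in Gaussian white noise of variance $V/n$, where $V$ is an ancillary random variable. We estimate the number $f(0)$ under unconditional squared-error risk. For the unit ball of order $\beta=1$ on the real line, the minimax risk of estimators that are linear given $V$ is $\frac12\{n^{-1}E[2VV'/(V+V')]\}^{1/2}$, with $V'$ an independent copy of $V$. If this is finite and $V$ has no atoms, the unique optimal linear estimator almost surely has infinite conditional maximal risk. For every $\beta$, we bound the linear minimax risk on the line from both sides, with the best constants. Among laws with finite risk, linear estimators become fully efficient exactly when the hardest one-dimensional subproblem becomes negligible.

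We deduce the exact asymptotic minimax risk among all estimators, for bounded signals on an interval, when the tail of $V$ is regularly varying with the critical index $-(2\beta-1)/2\beta$ and an explicit tail integral diverges.

*Key words and phrases.* Mixed normality, ancillary statistics, linear functionals, Pinsker bound, Sobolev classes, harmonic mean, three lines lemma.

*AMS Classification:* 62G05, 62C20.

## 1. The model and the question

1.1. **Mixed Gaussian white noise.** Delattre and Hoffmann (2001) proposed a nonparametric counterpart of the limit experiments with random Fisher information. In its homogeneous version, the only one considered here, one observes $V$ and

$$dX_t=f(t)\,dt+\sqrt{V/n}\;dW_t. \tag{1}$$

The random variable $V>0$ is independent of the Brownian motion $W$. Its law $\mathcal L(V)$ is known and does not involve $f$.

They computed the Pinsker constant of (1) for integrated squared error and found that it is a nonlinear functional of $\mathcal L(V)$. It is therefore inefficient to solve the problem conditionally on $V$ and average afterwards. Nothing of the kind happens, to first order, for a constant signal, and they interpret the difference as an effect of dimension.

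Two dimensions change at once in this comparison: that of the parameter space and that of the quantity to be estimated. We keep the Sobolev ball, take a scalar target, and ask:

*How does the law of the ancillary enter the minimax risk for the single number $f(0)$, and can this problem have a Pinsker bound of its own?*

1.2. **Formal definition.** Except in Theorem 4, $X$ is observed on the whole line. Fix an integer $\beta\ge1$ and put

$$\theta=\frac1{2\beta},\qquad r=1-\theta,\qquad \mathbf W(\beta,\rho)=\{f\in H^\beta(\mathbb R):\ \rho\|f^{(\beta)}\|^2\le1\},$$

where $\|\cdot\|$ is the norm of $L_2(\mathbb R)$. Following Delattre and Hoffmann, we allow a weight $\Phi\ge0$ with $0<E\Phi(V)<\infty$. The maximal risk of an estimator $F$ is

$$\mathbf R_n(F)=\sup_{f\in\mathbf W(\beta,\rho)}E_f\big[\Phi(V)(F-f(0))^2\big]. \tag{2}$$

It involves $\Phi$ and $\mathcal L(V)$ only through the finite measure $Q=\Phi\cdot\mathcal L(V)$. We write $\bar Q(v)=Q((v,\infty))$. An estimator is called *linear* if $F=\int K(t,V)\,dX_t$ for a measurable kernel with $K(\cdot,v)\in L_2(\mathbb R)$.

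The maps $f\mapsto af(b\,\cdot)$ give the usual renormalization rule (Donoho and Low, 1992). If the noise variance is multiplied by $s$ and the squared radius $1/\rho$ by $s'$, then both the minimax risk and the linear minimax risk are multiplied by

$$s^{r}(s')^{\theta}. \tag{3}$$

These risks thus have the form $n^{-r}\rho^{-\theta}N(Q)$ and $n^{-r}\rho^{-\theta}L(Q)$, respectively. We set $n=\rho=1$ when studying $N$ and $L$. The letter $C$ denotes constants that depend only on $\beta$, unless otherwise indicated.

## 2. Linear functionals and ancillarity

2.1. **A deterministic noise level.** For $Q=\delta_v$, the theory is due to Ibragimov and Khasminskii (1984), Donoho and Liu (1991) and Donoho (1994). The linear minimax risk equals that of the hardest segment $[-f,f]$ in the class, and is at most $1.25$ times the minimax risk. In our case,

$$L(\delta_v)=c_\beta v^r,\qquad c_\beta=\frac{\theta}{\sin\pi\theta}. \tag{4}$$

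The best linear estimator can be strictly improved (Sacks and Strawderman, 1982), and by (3) the relative gain does not disappear as $n\to\infty$. So the theorem of Pinsker (1980) has no pointwise analogue in this setting, and we know of no explicit value for $N(\delta_v)$. Exact pointwise constants are available in other problems, such as analytic classes (Golubev and Levit, 1996) or adaptation to an unknown $\beta$ (Tsybakov, 1998).

2.2. **Random information.** Brown (1990) showed that a conditionally admissible estimator of a scalar, the intercept of a regression, can be inadmissible unconditionally. His mechanism is also at work here: averaging over an ancillary turns a quadratic form of rank one into a form of higher rank.

For random linear observations of a point in an ellipsoid, Pathak, Wainwright and Xiao (2024) characterize the minimax risk, up to a universal factor, by a maximization over covariance matrices. Formula (8) and the constant-factor bound in Theorem 3 are of that kind. Our concern is with what such a characterization leaves open: explicit solutions, best constants, and the conditions under which the factor tends to one.

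2.3. **Main results.** Let $\beta=1$ and $\Phi=1$, and let $V'$ be an independent copy of $V$. The three ways of treating the ancillary correspond to the three classical means.

| Treatment of $V$ | Linear minimax risk on the line |
|---|---|
| The kernel ignores $V$ | $\frac12\big(E\,\frac{V+V'}2\big)^{1/2}$ |
| The conditional risk is maximized, then averaged | $\frac12\big(E\sqrt{VV'}\big)^{1/2}$ |
| The unconditional risk (2) is used | $\frac12\big(E\,\frac{2VV'}{V+V'}\big)^{1/2}$ |

The first two lines restate (4). The third is Theorem 1, which also gives the optimal kernel.

For general $\beta$, introduce

$$\Lambda(Q)=\Big(\int_0^\infty\bar Q(v)^{1/r}dv\Big)^r,\qquad \Delta(Q)=\sup_{v>0}v^r\bar Q(v)\le\Lambda(Q),$$

and the constant

$$P^\circ_\beta=r\,(4\pi)^\theta\,c_\beta^{\,r}\,\exp\Big(-2\int_0^\theta\pi t\cot(\pi t)\,dt\Big). \tag{5}$$

Theorem 2 states that $c_\beta\Lambda\le L\le P_\beta^\circ\Lambda$ and that neither constant can be improved.

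The hardest segment has risk of order $\Delta$, which can be arbitrarily small compared with $\Lambda$. Theorem 3 shows, for measures with $\Lambda<\infty$, that $N/L\to1$ if and only if $\Delta/\Lambda\to0$. A Pinsker phenomenon therefore occurs for a single linear functional precisely where the classical lower bound breaks down.

Theorem 4 turns this into an exact asymptotic risk for a fixed law with a critical tail. For example, let $\beta=1$, $\Phi=1$ and $1/V\sim\chi^2_1$. This is the law of the random information in the explosive Gaussian autoregression (White, 1958). For bounded signals on an interval, the minimax risk at an interior point, among all estimators, is then equivalent to

$$\frac12\sqrt{\frac{\log n}{\rho\,n}}.$$

2.4. **Organization of the paper.** Section 3 treats linear estimators, first for finitely many noise levels, then for $\beta=1$, and then in general. Section 4 treats arbitrary estimators. The lemmas and the theorems of Section 4 are proved in Section 5.

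## 3. Linear estimators

3.1. **Filters and ranks.** The conditional bias of a kernel $K$ is $B_f(v)=\int K(t,v)f(t)dt-f(0)$. Its maximal risk is $\mathbf B(K)+\mathbf V(K)$, where

$$\mathbf B(K)=\sup_{f\in\mathbf W(\beta,1)}\int B_f^2\,dQ,\qquad \mathbf V(K)=\int v\|K(\cdot,v)\|^2Q(dv).$$

This sum is strictly convex where it is finite, and is invariant under $t\mapsto-t$. Hence a minimizer with finite risk is unique, and it suffices to consider even kernels and even signals.

For these, write the Fourier transforms as $\hat f(\lambda)=x(\lambda^{2\beta})$ and $\hat K(\lambda,v)=\varphi(\lambda^{2\beta},v)$. We call $\varphi$ the filter. With $\nu(dy)=\frac\theta\pi y^{\theta-1}dy$ on $(0,\infty)$,

$$\|f\|^2=\int x^2d\nu,\qquad \|f^{(\beta)}\|^2=\int yx^2d\nu,\qquad B_f(v)=-\int(1-\varphi(y,v))\,x(y)\,\nu(dy). \tag{6}$$

For $z>0$, the beta integral gives

$$\int\frac{z\,d\nu}{z+y}=c_\beta z^\theta,\qquad\int\frac{y\,d\nu}{(z+y)^2}=\theta c_\beta z^{\theta-1},\qquad\int\frac{z\,d\nu}{(z+y)^2}=rc_\beta z^{\theta-1}. \tag{7}$$

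Let $q(u)=\inf\{v\ge0:\bar Q(v)\le u\}$. Given $V=v$, draw the *rank* $U$ uniformly from $[\bar Q(v),\bar Q(v-)]$. Under the weighting $Q$, the rank is distributed according to Lebesgue measure on $(0,\bar Q(0))$, and $V=q(U)$. Estimators may use $U$ and other auxiliary randomness, since averaging it out preserves linearity and does not increase the risk.

Write $Q_1\preceq Q_2$ if $\bar Q_1\le\bar Q_2$. For $a>1$, let $Q_a$ be the image of $Q$ under rounding down to $\{a^j:j\in\mathbb Z\}$, and let $Q_{a,m}\preceq Q$ be its restriction to $[a^{-m},a^m]$.

**Lemma 1.**

1. *For any class of signals, the minimax risk and the linear minimax risk are nondecreasing for $\preceq$.*
2. *We have $L(Q)=\sup_{a,m}L(Q_{a,m})$.*

3.2. **Finitely many noise levels.** Denote by $\langle\cdot,\cdot\rangle$ and $|\cdot|$ the inner product and norm of $\mathcal E=L_2(Q)$. Let $\mathbf 1$ be the constant function and $D$ the operator of multiplication by $v$.

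**Lemma 2.** *Suppose that $Q$ has finite support, and put $\eta=D^{1/2}\mathbf 1$.*

1. *The linear minimax risk is the following maximum over positive semidefinite operators on $\mathcal E$:*
$$L(Q)=c_\beta\max\{\langle\eta,Z^\theta\eta\rangle:\ Z\ge0,\ \operatorname{tr}DZ=1\}. \tag{8}$$
2. *There are a linear map $a\mapsto f_a$ from $\mathcal E$ to $H^\beta(\mathbb R)$, with $\|f_a^{(\beta)}\|=|a|$, and a positive definite $\Sigma$ of trace one, such that the prior $a\sim\mathcal N(0,\Sigma)$ has Bayes risk $L(Q)$. Moreover,*
$$E\|f_a\|^2=(2\beta-1)\operatorname{tr}D,\qquad\|\Sigma\|_{\rm op}\le C\big(\Delta(Q)/L(Q)\big)^{1/r}. \tag{9}$$

The last inequality is the source of the Pinsker phenomenon. When $\Delta/L$ is small, no direction carries much of the prior's energy, so the prior concentrates near the Sobolev sphere.

Taking a block diagonal $Z$ in (8) and optimizing the weights of the blocks, we also obtain

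$$L\Big(\sum_jQ_j\Big)^{1/r}\ge\sum_jL(Q_j)^{1/r} \tag{10}$$

for finitely many measures with finite, disjoint supports.

3.3. **The case $\beta=1$.** Let $Q$ be arbitrary again, and define

$$\mathbf H(Q)=\iint\frac{2vw}{v+w}\,Q(dv)Q(dw),\qquad m_v(w)=\frac{2w}{v+w},\qquad (Au)(v)=\langle m_v,u\rangle.$$

The operator $A$ is bounded on $\mathcal E$ and on the space of bounded Borel functions.

**Theorem 1.** *Let $\beta=1$.*

1. *For every $Q$, we have $L(Q)=\frac12\sqrt{\mathbf H(Q)}$.*
2. *If $h=\sqrt{\mathbf H(Q)}$ is finite, the unique minimax linear estimator has kernel*
$$K(t,\cdot)=\frac1{2h}\,A\,e^{-|t|A/h}\,\mathbf 1. \tag{11}$$
3. *If in addition $Q$ has no atoms, this estimator satisfies*
$$\sup_{f\in\mathbf W(1,1)}E_f\big[(F-f(0))^2\mid V=v\big]=\infty\quad\text{for $Q$-almost every }v.$$

*Proof.* Put $g(t)=e^{-tA}\mathbf 1$. Since $m_v(w)+m_w(v)=2$, we have $A+A^*=2\,\mathbf 1\otimes\mathbf 1$. Thus $\frac d{dt}|e^{-tA^*}u|^2=-2\langle g(t),u\rangle^2$, and

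$$\int_0^\infty\langle g(t),u\rangle^2dt\le\tfrac12|u|^2,\qquad u\in\mathcal E. \tag{12}$$

Suppose that $h<\infty$. The kernel (11) is $K(t,v)=\langle m_v,g(|t|/h)\rangle/2h$. By (12) and symmetrization in $(v,w)$,

$$\mathbf V(K)\le\frac1{4h}\int v|m_v|^2Q(dv)=\frac1{4h}\iint\frac{4vw^2}{(v+w)^2}Q(dv)Q(dw)=\frac h4. \tag{13}$$

For smooth compactly supported $f$, integration by parts gives

$$B_f=\frac12\int_{\mathbb R}\operatorname{sign}(t)\,g(|t|/h)f'(t)\,dt. \tag{14}$$

Pairing with a unit vector and using (12), we get $|B_f|^2\le h\|f'\|^2/4$. This extends to $H^1(\mathbb R)$ by density and Fatou's lemma. Hence the risk of (11) is at most $h/2$.

For the lower bound, suppose first that $Q$ has finite support. Let $Y$ be the integral operator on $\mathcal E$ with kernel $2\sqrt{vw}/(v+w)$. It is positive semidefinite, because $(v+w)^{-1}=\int_0^\infty e^{-s(v+w)}ds$. The same symmetrization gives

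$$\langle\eta,Y\eta\rangle=\operatorname{tr}DY^2=\mathbf H(Q).$$

Choosing $Z=Y^2/\mathbf H(Q)$ in (8) yields $L(Q)\ge\frac12\sqrt{\mathbf H(Q)}$. In general, $\mathbf H(Q_{a,m})\uparrow\mathbf H(Q_a)\ge\mathbf H(Q)/a$, so Lemma 1 gives the same bound. This proves 1 and 2.

It follows that (13) is an equality. Let $G\le I/2$ be the operator whose quadratic form is the left side of (12). Then $Gm_v=m_v/2$ for almost every $v$.

Suppose that $Q$ has no atoms. If $u$ is orthogonal to these $m_v$, the Stieltjes transform $v\mapsto\int wu(w)(v+w)^{-1}Q(dw)$ has uncountably many positive zeros. It then vanishes identically, and $u=0$. Therefore $G=I/2$.

Consider the set $J=\{v:\int_0^\infty g(t)(v)^2dt\le k\}$. The compression of $G$ to $L_2(J,Q)$ has trace at most $kQ(J)$. If $Q(J)>0$, this space is infinite dimensional, which contradicts $G=I/2$. So $g(\cdot)(v)\notin L_2(0,\infty)$ for almost every $v$.

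Finally, if $B_f(v)$ were bounded on $\mathbf W(1,1)$, then by (14) and the Riesz theorem, $\operatorname{sign}(t)g(|t|/h)(v)$ would differ from an $L_2$ function by a constant. Being odd, it would belong to $L_2$. This proves 3. □

*Remark 1.* For $Q=\delta_v$ we have $A=1$, and (11) is the Laplace kernel with bandwidth $\sqrt v$. Statement 3 shows how far the unconditional solution moves away from this one. The biases $B_f(v)$ are bounded in $L_2(Q)$, uniformly in $f$, while for almost every fixed $v$ they are unbounded in $f$. The statement concerns the exact optimizer; the estimators constructed next have finite conditional maximal risk.

3.4. **Arbitrary smoothness.** We now use a kernel of fixed shape, whose bandwidth is a power of the rank of $V$.

Call $\phi:[0,\infty)\to\mathbb R$ a *profile* if it is smooth, compactly supported and equal to $1$ near $0$. The function

$$\tilde\phi(s)=-\frac1s\int_0^\infty\phi'(x)x^sdx$$

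is the Mellin transform of $\phi$ for $\Re s>0$, and that of $\phi-1$ for $\Re s<0$. Set

$$b=\frac\theta\pi\sup_\xi\big|\tilde\phi(-\tfrac r2+i\xi)\big|^2,\qquad\sigma=\int\phi^2d\nu=\frac\theta{2\pi^2}\int\big|\tilde\phi(\tfrac\theta2+i\xi)\big|^2d\xi,$$

$$P(\phi)=r\,(b/\theta)^\theta(\sigma/r)^r.$$

**Lemma 3.** *We have $\inf_\phi P(\phi)\le P_\beta^\circ$.*

**Lemma 4.** *Let $Q^T(dv)=v^{-r-1}\mathbb I_{\{1<v\le e^T\}}dv$. Then $\liminf_{T\to\infty}T^{-r}L(Q^T)\ge P^\circ_\beta/r$.*

**Theorem 2.** *For every integer $\beta\ge1$ and every $Q$,*

$$c_\beta\,\Lambda(Q)\le L(Q)\le P_\beta^\circ\,\Lambda(Q).$$

*Both constants are best possible, even among probability measures.*

*Proof.* Let $K$ have finite risk. For $s>0$ with $\bar Q(s)>0$, average $K(\cdot,v)$ over $\{v>s\}$ with respect to $Q/\bar Q(s)$. By Jensen's inequality, the averaged kernel has maximal squared bias at most $\mathbf B(K)/\bar Q(s)$. Apply (3) and (4) to it, with unit noise and squared radius $w(s)$:

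$$w(s)\,\mathbf B(K)+\int_{v>s}\|K(\cdot,v)\|^2Q(dv)\ge c_\beta\,w(s)^\theta\,\bar Q(s).$$

If $w$ is a probability density, integration in $s$ gives $\mathbf B(K)+\mathbf V(K)\ge c_\beta\int w^\theta\bar Q$. The supremum over $w$ is $c_\beta\Lambda(Q)$, by Hölder duality.

For the upper bound, assume $\Lambda(Q)<\infty$ and fix a profile. Let $K_h$ have Fourier transform $\phi((h\lambda)^{2\beta})$, and use the estimator

$$F=\int K_{h(U)}(t)\,dX_t,\qquad h(u)^{2\beta}=\gamma u^{-1/r}. \tag{15}$$

Write $z=h^{2\beta}$, and let $B_f[z]$ be the bias of $K_h$. Put $x_0(y)=(\theta/\pi)^{1/2}y^{(1+\theta)/2}x(y)$, whose norm in $L_2(dy/y)$ is $\|f^{(\beta)}\|$. By (6),

$$z^{-r/2}B_f[z]=\sqrt{\theta/\pi}\int(\phi(zy)-1)(zy)^{-r/2}x_0(y)\,\frac{dy}y.$$

Plancherel's theorem for the Mellin transform and the substitution $u=\gamma^rz^{-r}$ give

$$\int_0^\infty B_f[\gamma u^{-1/r}]^2\,du\le r\gamma^rb\,\|f^{(\beta)}\|^2. \tag{16}$$

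Since $q(u)>v$ if and only if $u<\bar Q(v)$, the variance term equals

$$\sigma\gamma^{-\theta}\int_0^\infty q(u)u^{1/r-1}du=r\sigma\gamma^{-\theta}\int_0^\infty\bar Q(v)^{1/r}dv. \tag{17}$$

For $\gamma=\theta\sigma\Lambda(Q)^{1/r}/(rb)$, the risk is thus at most $P(\phi)\Lambda(Q)$. Lemma 3 completes the upper bound.

The lower constant is attained by Dirac masses. The upper one is sharp by Lemma 4, because $\Lambda(Q^T)\le(1+T)^r/r$. Normalizing $Q^T$ does not change $L/\Lambda$. □

*Remark 2.* We have $P_1^\circ/c_1=\sqrt{\pi/2}\approx1.253$ and $P_2^\circ/c_2\approx1.150$.

*Remark 3.* The extremal problem behind (5) is a three lines problem, with an $L_\infty$ norm on one side of a strip and an $L_2$ norm on the other. Carvalho Corso and Ried (2024) solved it in order to optimize the bound of Hundertmark, Kunstmann, Ried and Vugalter (2023) on the number of bound states of a Schrödinger operator. See Carvalho Corso (2024) for closed forms. We claim no novelty for the extremal functions, although we verify directly what we need of them. The factorization of a test function as a convolution, used for Lemma 4, also comes from these works.

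## 4. Arbitrary estimators

4.1. **Efficiency of linear estimators.** The linear minimax risk of a segment $[-f,f]$ is $f(0)^2\int v(v+\|f\|^2)^{-1}Q(dv)$. By scaling, its supremum over $\mathbf W(\beta,1)$ is a constant multiple of

$$\sup_{z>0}\ z^r\int\frac v{v+z}\,Q(dv).$$

The integral lies between $\bar Q(z)/2$ and $z^{-1}\int_0^z\bar Q$, so this supremum lies between $\Delta(Q)/2$ and $\Delta(Q)/\theta$. Up to constants, $\Delta/\Lambda$ is therefore the share of the linear risk accounted for by the hardest segment.

**Theorem 3.** *Let $\beta\ge1$ be an integer and suppose that $\Lambda(Q)<\infty$.*

1. *We have*
$$\frac{N(Q)}{L(Q)}\ge\max\Big\{\pi^{-1/\beta},\ 1-C\Big(\frac{\Delta(Q)}{\Lambda(Q)}\Big)^{1/(4r)}\Big\}.$$
2. *For every $\delta>0$ there is $\varepsilon=\varepsilon(\beta,\delta)>0$ such that $\Delta(Q)\ge\delta\Lambda(Q)$ implies $N(Q)\le(1-\varepsilon)L(Q)$.*

*Consequently, along any sequence of such measures, $N/L\to1$ if and only if $\Delta/\Lambda\to0$.*

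4.2. **A Pinsker bound at a point.** For a fixed $Q$ with $\Lambda(Q)<\infty$, Theorem 3 and (3) show that linear estimators on the line remain inefficient as $n\to\infty$. The situation changes when the integral defining $\Lambda$ diverges slowly.

Let $X$ now be observed only on a compact interval $\mathbb T$ containing $0$ in its interior. We use the class of Delattre and Hoffmann,

$$\mathbf W(\beta,\rho,M)=\Big\{f:\ \rho\int_{\mathbb T}|f^{(\beta)}|^2\le1,\ \sup_{\mathbb T}|f|\le M\Big\}.$$

**Assumption A.** The function $\bar Q$ is regularly varying at infinity with index $-r$, and $I_n=\int_0^n\bar Q(v)^{1/r}dv\to\infty$. □

**Theorem 4.** *Under Assumption A, for every integer $\beta\ge1$ and all $\rho,M>0$,*

$$\lim_{n\to\infty}\Big(\frac n{I_n}\Big)^{r}\inf_F\sup_{f\in\mathbf W(\beta,\rho,M)}E_f\big[\Phi(V)(F-f(0))^2\big]=\frac{P_\beta^\circ}{\rho^{\theta}},$$

*where $F$ ranges over all estimators.*

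*Remark 4.* If $\bar Q(v)\sim cv^{-r}$ with $c>0$, the minimax risk is equivalent to $cP^\circ_\beta\rho^{-\theta}(\log n/n)^r$. In the example of Section 2.3, $c=\sqrt{2/\pi}$ and $P_1^\circ=\sqrt{\pi/8}$, which gives the constant $1/2$.

## 5. Proofs

5.1. **Proof of Lemma 1.** If $Q_1\preceq Q_2$, the quantile functions satisfy $q_1\le q_2$. Given the rank $U$ in the first experiment, add independent white noise of variance $q_2(U)-q_1(U)$, and apply an estimator designed for $Q_2$ at the level $q_2(U)$. This proves 1.

By 1 and (3), $L(Q)\le a^rL(Q_a)$. Suppose that $\sup_mL(Q_{a,m})<k<\infty$, and choose kernels $K_m$ with risk at most $k$ for $Q_{a,m}$. For each atom $v$, the sequence $K_m(\cdot,v)$ is eventually bounded in $L_2$. A diagonal subsequence converges weakly for every atom. The biases then converge for each $f$, and the norms are lower semicontinuous. By Fatou's lemma, the limiting kernel has risk at most $k$ for $Q_a$. Letting $a\downarrow1$ proves 2. □

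5.2. **Proof of Lemma 2.** View a filter as a function $\varphi(y)$ with values in $\mathcal E$. By (6), $\mathbf B(K)=\|\Gamma\|_{\rm op}$, where

$$\Gamma=\int(\mathbf 1-\varphi)\otimes(\mathbf 1-\varphi)\,y^{-1}d\nu.$$

The risk is infinite if this integral diverges.

*The lower bound.* Take $Z$ as in (8), and put $\Sigma=D^{1/2}ZD^{1/2}$ and $\psi=D^{1/2}\varphi$. Since $\operatorname{tr}\Sigma=1$, we have $\|\Gamma\|_{\rm op}\ge\operatorname{tr}\Sigma\Gamma$. Minimizing in $\psi$ for each $y$ and using (7), we find

$$\begin{aligned}\mathbf B(K)+\mathbf V(K)&\ge\int\big\{y^{-1}\langle\eta-\psi,Z(\eta-\psi)\rangle+|\psi|^2\big\}d\nu\\&\ge\int\langle\eta,Z(Z+y)^{-1}\eta\rangle\,d\nu=c_\beta\langle\eta,Z^\theta\eta\rangle=:\mathcal J(Z).\end{aligned}\tag{18}$$

The second inequality is an equality for

$$\varphi(y)=D^{-1/2}Z(Z+y)^{-1}\eta. \tag{19}$$

*A maximizer is invertible.* Let $Z$ maximize $\mathcal J$ on the compact set in (8). It also maximizes $\mathcal J(Z)/(\operatorname{tr}DZ)^\theta$ over nonzero $Z\ge0$. Let $\Pi$ be the projection on $\ker Z$. Adding $\varepsilon\Pi$ to $Z$ increases $\mathcal J$ by $c_\beta\varepsilon^\theta|\Pi\eta|^2$ and the trace by $O(\varepsilon)$. Hence $\Pi\eta=0$.

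For $w\in\ker Z$ and $u\in\mathcal E$, put $R=w\otimes u-u\otimes w$ and differentiate along $e^{\varepsilon R}Ze^{-\varepsilon R}$ at $\varepsilon=0$. The derivative of $\mathcal J$ vanishes, because $\langle w,\eta\rangle=0$ and $Z^\theta w=0$. The derivative of $\operatorname{tr}DZ$ is $2\langle u,ZDw\rangle$, which must then vanish too.

So $\ker Z$ is invariant under $D$. As $D$ has simple spectrum, $\ker Z$ is spanned by indicators of atoms. None of these is orthogonal to $\eta$, and thus $\ker Z=\{0\}$.

*The saddle point.* The Lagrange condition at $Z$ is

$$\int y\,(Z+y)^{-1}\eta\otimes(Z+y)^{-1}\eta\;d\nu=\tau D,\qquad\tau=\theta\mathcal J(Z), \tag{20}$$

where the value of $\tau$ follows from homogeneity. For the filter (19), we have $\mathbf 1-\varphi=yD^{-1/2}(Z+y)^{-1}\eta$, so (20) says that $\Gamma=\tau I$. Both inequalities in (18) are then equalities. This proves (8), and $\tau=\theta L(Q)$.

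Let $f_a$ be the even function corresponding to

$$x_a(y)=\tau^{-1/2}y^{-1}\langle a,\mathbf 1-\varphi(y)\rangle.$$

It belongs to $H^\beta(\mathbb R)$, since $x_a(y)=O((1+y)^{-1})$. From $\Gamma=\tau I$ we get $\|f_a^{(\beta)}\|=|a|$ and $B_{f_a}=-\tau^{1/2}a$. For $a\sim\mathcal N(0,\Sigma)$,

$$E\big[B_{f_a}\,x_a(y)\big]=-y^{-1}\Sigma(\mathbf 1-\varphi(y))=-D\varphi(y).$$

Equivalently, $E[B_{f_a}(v)f_a]+vK(\cdot,v)=0$. Given $V=v$, the error $F-f_a(0)$ is therefore uncorrelated with every linear functional of $X$. By joint normality, $F$ is the posterior mean. Its Bayes risk is $\tau+\mathbf V(K)=L(Q)$.

By (7), $E\|f_a\|^2=\tau^{-1}rc_\beta\langle\eta,Z^{\theta-1}\eta\rangle$. The trace of (20) reads $\tau\operatorname{tr}D=\theta c_\beta\langle\eta,Z^{\theta-1}\eta\rangle$. The first part of (9) follows.

*The largest eigenvalue.* Put $p=\|\Sigma\|_{\rm op}=\|Z^{1/2}D^{1/2}\|^2_{\rm op}$ and $\Delta=\Delta(Q)$. Let $\Pi_z$ be the spectral projection of $Z$ on $(z,\infty)$. Split $\eta$ according to whether $v\le s$ or $v>s$. Using $\int_{v\le s}v\,dQ\le\int_0^s\bar Q$, we get

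$$|\Pi_z\eta|\le(\Delta s^\theta/\theta)^{1/2}+(p\,\Delta s^{-r}/z)^{1/2}.$$

The choice $s=p/z$ gives $z^\theta|\Pi_z\eta|^2\le C\Delta p^\theta$. Let $\omega(t)=t^{r/2}/(1+t)$. Summing over the spectral intervals $(2^jy,2^{j+1}y]$ yields

$$\langle\eta,\omega(Z/y)Z^\theta\eta\rangle\le C\Delta p^\theta\qquad\text{for all }y>0.$$

For a unit vector $u$, (20) and the Cauchy–Schwarz inequality now give

$$\begin{aligned}\tau\langle u,Z^{1/2}DZ^{1/2}u\rangle&=\frac\theta\pi\int\langle u,\omega(Z/y)Z^{\theta/2}\eta\rangle^2\frac{dy}y\\&\le C\Delta p^\theta\int\langle u,\omega(Z/y)u\rangle\frac{dy}y=C\Delta p^\theta\int\omega(t)\frac{dt}t.\end{aligned}$$

Hence $\theta L(Q)\,p\le C\Delta p^\theta$, which is the second part of (9). □

5.3. **Proof of Lemma 3.** The double sine function

$$S(s)=\exp\int_0^s\pi t\cot(\pi t)\,dt$$

is analytic and has no zeros in $|\Re s|<1$. For $-1<\Re s<0$, it satisfies $S(1+s)=-2\sin(\pi s)S(s)$. Indeed, the two sides have the same logarithmic derivative, and $S(\pm\frac12)=2^{\pm1/2}$. Since $\cot\pi(x+i\xi)=-i\operatorname{sign}\xi+O(e^{-2\pi|\xi|})$ for large $|\xi|$, we also have $|S(x+i\xi)|\asymp e^{\pi x|\xi|}$, locally uniformly in $x$.

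Put $\Xi(s)=S(\theta-s)/S(s)$ on $-r<\Re s<1$. We have $\theta-s=\bar s$ on the line $\Re s=\theta/2$, and $\theta-s=1+\bar s$ on the line $\Re s=-r/2$. Therefore

$$|\Xi(s)|=1\ \text{ if }\Re s=\tfrac\theta2,\qquad|\Xi(s)|=2|\sin\pi s|\ \text{ if }\Re s=-\tfrac r2. \tag{21}$$

We shall also use the classical integral

$$\int_{\mathbb R}\frac{d\xi}{|\sin\pi(\pm\frac x2+i\xi)|^2}=\int_{\mathbb R}\frac{2\,d\xi}{\cosh2\pi\xi-\cos\pi x}=\frac{2(1-x)}{\sin\pi x},\qquad0<x<1. \tag{22}$$

Consider

$$\Omega(s)=\frac{\pi\,\Xi(s)}{S(\theta)\sin\pi s}.$$

If $\tilde\phi$ is replaced by $\Omega$ in the definitions of $b$ and $\sigma$, then (21) and (22) give

$$b/\theta=4\pi/S(\theta)^2,\qquad\sigma/r=c_\beta/S(\theta)^2,$$

so that $r(b/\theta)^\theta(\sigma/r)^r=P^\circ_\beta$. It remains to approximate $\Omega$ by transforms of profiles.

For $\varepsilon>0$, the function $s\Omega(s)e^{\varepsilon s^2}$ is analytic in $-r<\Re s<1$, is real on the real axis, and equals $1$ at $0$. It decays rapidly on vertical lines, locally uniformly. By Mellin inversion and a shift of contour, it equals $\int_0^\infty\mu(x)x^sdx$ for a real $\mu$ with

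$$\int_0^\infty|\mu(x)|(x^{-r/2}+x^{\theta/2})\,dx<\infty.$$

Approximate $\mu$ in this norm by functions $\mu_k\in C_c^\infty(0,\infty)$ of integral one, and put $\phi_k(x)=\int_x^\infty\mu_k$. These are profiles, and $s\tilde\phi_k(s)\to s\Omega(s)e^{\varepsilon s^2}$ uniformly on the two lines of (21). On these lines, $1/s$ is bounded and square integrable, and $|e^{\varepsilon s^2}|\le e^\varepsilon$. Thus $\limsup_kP(\phi_k)\le e^{2\varepsilon}P^\circ_\beta$. □

5.4. **Proof of Lemma 4.** Take an even kernel $K$ with finite risk for $Q^T$. For $(a,t)\in[0,T]\times\mathbb R$, write $\varphi=\varphi(e^{-t},e^a)$ and

$$k_1(a,t)=e^{-r(a-t)/2}(1-\varphi),\qquad k_2(a,t)=e^{\theta(a-t)/2}\varphi.$$

By (6), $\mathbf B(K)=\frac\theta\pi\|k_1\|_{\rm op}^2$ and $\mathbf V(K)=\frac\theta\pi\|k_2\|_2^2$. Here $k_1$ is viewed as an integral operator from $L_2(\mathbb R)$ to $L_2[0,T]$. By construction,

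$$1=e^{r(a-t)/2}k_1+e^{-\theta(a-t)/2}k_2. \tag{23}$$

Let $m$ be a bounded real function supported in $[-R,R]$, with $\int m\ne0$. Set

$$\alpha_1=\int e^{ru}m(u)^2du,\qquad\alpha_2^2=\int e^{-\theta u}(m*m)(u)^2du,$$

$$m_T(a,t)=\int_R^{T-R}m(a-z)\,m(z-t)\,dz.$$

The function $m_T$ is bounded uniformly in $T$ and is supported in $\{0\le a\le T,\ |a-t|\le2R\}$. It equals $(m*m)(a-t)$ when $2R\le a\le T-2R$.

Integrate (23) against $m_T$. Bound the first term by the operator norm, for each $z$, and the second by the Cauchy–Schwarz inequality:

$$(T-2R)\Big(\int m\Big)^2\le T\alpha_1\|k_1\|_{\rm op}+\big(T\alpha_2^2+O(1)\big)^{1/2}\|k_2\|_2.$$

For $\kappa>0$, a second application of Cauchy–Schwarz gives, uniformly in $K$,

$$\kappa T\,\mathbf B(K)+\mathbf V(K)\ge(1-o(1))\,\frac\theta\pi\,\frac{T(\int m)^4}{\alpha_1^2/\kappa+\alpha_2^2}.$$

By (3), the infimum of the left side is $(\kappa T)^\theta L(Q^T)$. Optimizing $\kappa$, we obtain

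$$\liminf_{T\to\infty}T^{-r}L(Q^T)\ge\frac\theta\pi\,\frac{(\int m)^4}{(\alpha_1^2/\theta)^\theta(\alpha_2^2/r)^r}. \tag{24}$$

To choose $m$, consider

$$\Psi(s)=\frac{S(\theta)\sin\pi\theta}{\Xi(s)\sin\pi(\theta-s)},\qquad-r<\Re s<\theta.$$

This function is analytic, has no zeros, and decays exponentially on vertical lines, locally uniformly. Also $\Psi(0)=1$. Its analytic square root with value $1$ at $0$ is therefore $\int m(u)e^{-su}du$ for a real $m$ such that $|m(u)|\le C_xe^{xu}$ for every $x\in(-r,\theta)$.

These bounds and Young's inequality show that $\int m$, $\alpha_1$ and $\alpha_2$ are the limits of the same quantities for $m\mathbb I_{[-R,R]}$. So (24) holds for this $m$. We have $\int m=1$, and Plancherel's theorem with (21) and (22) gives

$$\alpha_1=\frac1{2\pi}\int|\Psi(-\tfrac r2+i\xi)|\,d\xi=\frac{\theta S(\theta)}{2\pi},\qquad\alpha_2^2=\frac1{2\pi}\int|\Psi(\tfrac\theta2+i\xi)|^2d\xi=\frac{rS(\theta)^2\sin\pi\theta}\pi.$$

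The right side of (24) is then $(4\pi)^\theta c_\beta^{\,r}/S(\theta)^2=P_\beta^\circ/r$. □

5.5. **Proof of Theorem 3: lower bound.** We first replace a Gaussian prior by a compactly supported one.

**Lemma 5.** *Let $g\mapsto f_g$ be linear from $\mathbb R^k$ to $H^\beta(\mathbb R)$, and let $\mathbf b$ be the Bayes risk for $g\sim\mathcal N(0,I)$. Let $\Sigma$ be positive definite, with $t=\operatorname{tr}\Sigma\ge1$ and $p=\|\Sigma\|_{\rm op}$.*

1. *The minimax risk over $\{f_g:g^\top\Sigma g\le\pi^2t\}$ is at least $\mathbf b$.*
2. *The minimax risk over $\{f_g:g^\top\Sigma g\le1\}$ is at least $t^{-1}(1-Cp^{1/4})\,\mathbf b$.*

*Proof.* Write $f_g(0)=l^\top g$ and $\|f_g\|^2=g^\top Jg$. Consider a prior density $\psi^2$, with $\psi$ Lipschitz and compactly supported, and put $\mathcal I=4\int\nabla\psi\,\nabla\psi^\top$. The van Trees inequality (Gill and Levit, 1995) states that its Bayes risk, given $V=v$, is at least $l^\top(\mathcal I+J/v)^{-1}l$. For the standard Gaussian prior, the conditional Bayes risk equals $l^\top(I+J/v)^{-1}l$. Hence, if $\mathcal I\le\kappa I$ with $\kappa\ge1$, the Bayes risk of $\psi^2$ is at least $\mathbf b/\kappa$.

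For 1, take independent coordinates with density $\pi^{-1}\cos^2(x/2)$ on $[-\pi,\pi]$, in an eigenbasis of $\Sigma$. Then $\mathcal I=I$.

For 2, put $\varepsilon=p^{1/4}$; we may assume $\varepsilon\le1/2$. The function $d(g)=(g^\top\Sigma g/t)^{1/2}$ is $\sqrt p$-Lipschitz. Under $\mathcal N(0,I)$, its mean is at most $1$, and its variance is at most $p$ by the Gaussian Poincaré inequality.

Let $\chi$ equal $1$ for $d\le1+\varepsilon$ and $0$ for $d\ge1+2\varepsilon$, and be linear in $d$ in between. Then $|\nabla\chi|\le\varepsilon$ and $E\chi^2\ge1-\varepsilon^2$. Reweight the Gaussian law by $\chi^2/E\chi^2$. The information of this prior in a unit direction $e$ is

$$\frac{E(2\partial_e\chi-\chi\,e^\top g)^2}{E\chi^2}\le\frac{(1+2\varepsilon)^2}{1-\varepsilon^2}.$$

Dividing $g$ by $(1+2\varepsilon)\sqrt t$ gives a prior on the required set, with $\kappa=t(1+2\varepsilon)^4/(1-\varepsilon^2)$. □

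Let $Q'\preceq Q$ have finite support. Apply Lemma 5 to the prior of Lemma 2, with $a=\Sigma^{1/2}g$. Together with Lemma 1, (3), (9) and $\Delta(Q')\le\Delta(Q)$, this gives

$$N(Q)\ge L(Q')\max\Big\{\pi^{-2\theta},\ 1-C\big(\Delta(Q)/L(Q')\big)^{1/(4r)}\Big\}.$$

By Lemma 1 we can let $L(Q')\to L(Q)$, and $L(Q)\ge c_\beta\Lambda(Q)$ by Theorem 2. This proves statement 1. □

5.6. **Proof of Theorem 3: upper bound.** The argument is a uniform version of the improvement of Sacks and Strawderman (1982).

Summing over dyadic intervals gives $\Delta(Q)\le C\sup_zz^rQ((z,2z])$. The ratios $N/L$ and $\Delta/\Lambda$ are unchanged by dilating $Q$ or multiplying it by a constant. By Theorem 2, we may therefore assume that $J=(1,2]$ has mass one and that $L(Q)+1\le k^2$, where $k$ depends only on $\beta$ and $\delta$.

Let $F$ be any linear estimator with maximal risk at most $L(Q)+1$. Then

$$\int_J|B_f|\,dQ\le k\qquad\text{for all }f\in\mathbf W(\beta,1). \tag{25}$$

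Put $a=k+1$. By rescaling a fixed function, choose $g\in\mathbf W(\beta,1)$ with $g(0)=a$ and with $\hat g$ compactly supported away from $0$. Then $\mu_f=\int gf$ is bounded on $\mathbf W(\beta,1)$. Applying (25) to $g$ gives

$$\int_J\Big(\int K(t,v)g(t)dt\Big)Q(dv)\ge1. \tag{26}$$

Define the statistic

$$\zeta=\mathbb I_J(V)\,V^{-1}e^{-a^2V\|g\|^2/2}\sinh\Big(a\int g\,dX\Big).$$

For $v\in J$, Gaussian integration by parts yields

$$E_f\big[(F-f(0))\zeta\mid V=v\big]=\frac{B_f(v)}v\sinh(a\mu_f)+a\cosh(a\mu_f)\int K(t,v)g(t)dt.$$

By (25) and (26), the $Q$-integral of this expression over $J$ is at least $a\cosh(a\mu_f)-k|\sinh(a\mu_f)|\ge1$.

Moreover, $\int E_f[\zeta^2\mid V=v]\,Q(dv)\le k'$ on $\mathbf W(\beta,1)$, with $k'$ depending only on $\beta$ and $\delta$. So $F-\zeta/k'$ improves on $F$ by at least $1/k'$ at every $f$. Taking the infimum over $F$, we conclude that

$$N(Q)\le L(Q)-\frac1{k'}\le\Big(1-\frac1{k^2k'}\Big)L(Q).\qquad\square$$

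5.7. **Proof of Theorem 4: upper bound.** Put $\ell(v)=v\bar Q(v)^{1/r}$, which is slowly varying, and $\varepsilon_n=(I_n/n)^r$. We use three standard facts (Bingham, Goldie and Teugels, 1987, Sections 1.2 and 1.5):

- $\ell(xv)/\ell(v)\to1$ as $v\to\infty$, locally uniformly in $x>0$;
- $I_n$ is slowly varying and $\ell(n)=o(I_n)$;
- $\int_0^n\bar Q\sim n\bar Q(n)/\theta$.

Since $I_n\to\infty$, they imply

$$\bar Q(n)\le\int\min(v/n,1)\,Q(dv)=o(\varepsilon_n),\qquad\sup_{v\le n}\ell(v)=o(I_n). \tag{27}$$

Multiplying $X$ by $\sqrt\rho$ replaces $(n,\rho,M)$ by $(n/\rho,1,M\sqrt\rho)$ and multiplies the loss by $\rho$. We may thus take $\rho=1$, with $n$ real.

Fix a profile $\phi$. In this subsection, constants may also depend on $\phi$, $\mathbb T$ and $M$. Extend $f$ beyond each endpoint of $\mathbb T$ by its Taylor polynomial of degree $\beta-1$. Then $\|f^{(\beta)}\|\le1$, and the interpolation inequalities on $\mathbb T$ give $|f(t)|\le C(1+|t|)^{\beta-1}$.

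The kernel $K_h$ is a Schwartz function whose Fourier transform equals $1$ near $0$. Hence $K_h-\delta_0$ is the $\beta$-th derivative of a rapidly decreasing function with squared $L_2$ norm $Ch^{2\beta-1}$. The bias of $K_h$ is thus a continuous linear functional of $f^{(\beta)}$. Its square is at most $Ch^{2\beta-1}$, and (16) extends to the present $f$ by density and Fatou's lemma. For $h\le1$, restricting $K_h$ to $\mathbb T$ changes the bias by at most $Ch^{2\beta}$ and does not increase the variance.

Take $h(u)$ as in (15), with $\gamma=\theta\sigma I_n/(rbn)$. Fix $h_0\in(0,1)$ and put $u_n=\gamma^rh_0^{1-2\beta}$, so that $h(u_n)=h_0$. Our estimator is the projection on $[-M,M]$ of $\int_{\mathbb T}K_h\,dX$, where

$$h=h(U)\ \text{ if }U\ge u_n,\qquad h=h_0^2\ \text{ if }U<u_n.$$

On $\{U<u_n\}$, the conditional risk is at most $Ch_0^{4\beta-2}+C_{h_0}\min(V/n,1)$. By (27), this event contributes at most $Ch_0^{2\beta-1}\varepsilon_n+o(\varepsilon_n)$.

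On $\{U\ge u_n\}$, we have $V\le n$ for large $n$, again by (27). The computation (17), with $\min(q,n)$ in place of $q$, bounds the variance term by $r\sigma\gamma^{-\theta}I_n/n$. The squared error caused by the restriction to $\mathbb T$ integrates to at most

$$C\int_{u_n}^\infty h(u)^{4\beta}du\le Ch_0^{2\beta+1}\varepsilon_n.$$

With (16) and Minkowski's inequality, the maximal risk is at most $(P(\phi)+Ch_0+o(1))\varepsilon_n$. Let $n\to\infty$, then $h_0\to0$, and apply Lemma 3. □

5.8. **Proof of Theorem 4: lower bound.** Fix $\varepsilon\in(0,1)$. By Lemmas 1 and 4, there are $T$ and a measure $Q^*\preceq Q^T$, with finite support in $[1,e^T)$, such that

$$rL(Q^*)\ge(1-\varepsilon)P_\beta^\circ T^r.$$

Constants may now depend on $T$ and $Q^*$. Put $z_j=e^{jT}$, and let $Q_j$ be the image of $(1-\varepsilon)r\bar Q(z_j)Q^*$ under $v\mapsto z_jv$. For each atom $x$ of $Q^*$, regular variation gives

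$$\frac{Q((z_jx,z_{j+1}])}{\bar Q(z_j)}\longrightarrow x^{-r}-e^{-rT}\ge rQ^*([x,\infty)).$$

Hence $Q_j\preceq Q|_{(z_j,z_{j+1}]}$ for all $j\ge j_0$.

Fix $\delta\in(0,1)$. Sum the $Q_j$ over $j\ge j_0$ with $z_{j+1}\le\delta n$, and let $Q^{(n)}$ be the image of this sum under $v\mapsto v/n$. By Lemma 1, it suffices to bound the minimax risk from below when the noise variance is weighted by $Q^{(n)}$. Observing $X$ on the whole line can only lower that risk.

We have $T\sum_j\ell(z_j)\sim I_{\delta n}\sim I_n$. Therefore (3), (10) and (27) give

$$L(Q^{(n)})\ge\big((1-\varepsilon)^2P_\beta^\circ-o(1)\big)\varepsilon_n,\qquad\Delta(Q^{(n)})=o(\varepsilon_n).$$

The sum of the support points of $Q^{(n)}$ is at most $C\delta$, by comparison with a geometric series. By (9), the prior of Lemma 2 for $Q^{(n)}$ satisfies $\|\Sigma\|_{\rm op}\to0$ and $E\|f_a\|^2\le C\delta$.

Write $a=\Sigma^{1/2}g$, and define $\Sigma'$ by

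$$g^\top\Sigma'g=\|f_a^{(\beta)}\|^2+\delta^{-1/2}\|f_a\|^2.$$

Then $1\le\operatorname{tr}\Sigma'\le1+C\sqrt\delta$ and $\|\Sigma'\|_{\rm op}\le C\sqrt\delta+o(1)$. On $\{g^\top\Sigma'g\le1\}$, the Gagliardo–Nirenberg inequality gives

$$\sup|f_a|^2\le C\|f_a\|^{2r}\|f_a^{(\beta)}\|^{2\theta}\le C\delta^{r/2}.$$

For small $\delta$, the restrictions of these functions to $\mathbb T$ thus belong to $\mathbf W(\beta,1,M)$. By statement 2 of Lemma 5, the minimax risk is at least

$$\big(1-C\delta^{1/8}-o(1)\big)(1-\varepsilon)^2P^\circ_\beta\,\varepsilon_n.$$

Letting $n\to\infty$, $\delta\to0$ and $\varepsilon\to0$, in this order, completes the proof. □
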